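\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{Sharp convergence rates of the projected stochastic heavy-ball method with independent step-sizes and momentum weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic sub-gradient method with Polyak's momentum is governed by a sequence of step-sizes $t_j$ and a sequence of momentum weights $\eta_j$. We determine how the error of its last update depends on these sequences for non-smooth, $m$-strongly convex functions over a compact convex set. For non-increasing step-sizes and sufficient damping, we find the worst-case mean-squared error exactly, at every iteration: it is the error on a one-dimensional quadratic. For arbitrary weights bounded away from one and arbitrary vanishing step-sizes, the same quadratic gives the exact order. For slowly varying sequences, with weights allowed to approach one, the worst-case mean-squared error and objective gap have the orders
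\[
\frac{t_N}{m(1-\eta_N)}\qquad\text{and}\qquad \frac{t_N}{1-\eta_N}\log\Big(e+\frac{(1-\eta_N)^2}{mt_N}\Big)
\]
whenever $mt_N\le1-\eta_N$, with upper and lower bounds matching up to absolute constants. These results correct and strengthen a theorem of Hwang, and they quantify how much momentum is needed to remove the logarithmic loss of the last update.
\end{abstract}

\section{Introduction}

Large learning problems are usually solved with the stochastic gradient (SG) method or its variant with momentum (SGM). Choosing the hyper-parameters of SGM is easier when their effect on the error is known from both sides, because two upper bounds cannot tell which of two schedules is better. This paper provides two-sided results.

Consider the problem $\min_{\theta\in D}f(\theta)$ for a convex set $D$. From initial guesses $\theta_{-1},\theta_0\in D$, SGM applies Polyak's heavy-ball update \cite{polyak} to a noisy sub-gradient $g_j$ at $\theta_j$:
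\begin{align}\label{sgm}
\theta_{j+1}=P_D\big(\theta_j-t_jg_j+\eta_j(\theta_j-\theta_{j-1})\big).
\end{align}
Here $P_D$ is the orthogonal projection onto $D$. The step-sizes $t_j>0$ and momentum weights $\eta_j\in[0,1)$ are deterministic, and no formula ties one sequence to the other. SG is the case $\eta_j=0$.

Our starting point is Hwang's study of Eq.~\eqref{sgm} \cite{hwang}. Its main result, Theorem 3 there, assumes $mt_j\le1$, $\sum_jt_j=\infty$, $\sum_jt_j^2<\infty$, and weights that decrease to zero. It states that
\begin{align}\label{old}
E\|\theta_N-\theta^*\|^2=\cO\Big(e^{-\sum_{j<N}(mt_j+m^2t_j^2/2)}\big(1+\textstyle\sum_{j\le N}\eta_j\big)\Big).
\end{align}
Constant and increasing weights are excluded, and slowly decaying weights appear to be harmful. We show that the factor $1+\sum_j\eta_j$ does not reflect any real loss, and that the exponential factor is in general too small. We replace Eq.~\eqref{old} by the true rate, for a much larger class of sequences.

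\subsection{Assumptions and contributions}

We write $\|\cdot\|$ for the Euclidean norm, $\theta^*$ for the minimizer, and $f^*=f(\theta^*)$. The letters $C,c$ denote positive absolute constants whose values may change between occurrences. The constants $C',c'$, and those hidden in $\cO$ and $\Theta$, may depend on $m$, on the bound $G$ below, and on the two sequences, but not on iteration indices.

\medskip\noindent\textbf{Assumptions}

\noindent Assumption 1. $D\subset\mathbb R^n$ is compact and convex, $f$ is sub-differentiable on $D$, and for some $m>0$,
\begin{align*}
f(\theta')\ge f(\theta)+s^\top(\theta'-\theta)+\tfrac m2\|\theta'-\theta\|^2\qquad(\theta,\theta'\in D,\ s\in\partial f(\theta)).
\end{align*}
The minimizer may lie on the boundary of $D$.

\smallskip\noindent Assumption 2. $g_j=s_j+\xi_j$, where $s_j\in\partial f(\theta_j)$ is determined by the past. Given the past, $\xi_j$ has mean zero and second moment at most $\sigma^2$.

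\smallskip\noindent Assumption 3. $\|s\|^2\le M$ for all $\theta\in D$ and $s\in\partial f(\theta)$.

\smallskip These are the assumptions of \cite{hwang}, without an interior minimizer or independent noise. Fix $G>0$ with $G^2\ge M+\sigma^2$. Strong convexity gives, for $\theta\in D$ and $s\in\partial f(\theta)$,
\begin{align}\label{basic}
\tfrac m2\|\theta-\theta^*\|^2\le f(\theta)-f^*\le s^\top(\theta-\theta^*)-\tfrac m2\|\theta-\theta^*\|^2\le\tfrac{G^2}{2m}.
\end{align}
In particular, $\|\theta-\theta^*\|\le G/m$ and $\|s-m(\theta-\theta^*)\|\le\|s\|$. Therefore
\[
H^2:=\sup_jE\|g_j-m(\theta_j-\theta^*)\|^2\le G^2 .
\]
For given sequences, we define the worst-case errors
\[
\cE_N=\sup E\|\theta_N-\theta^*\|^2,\qquad \cF_N=\sup E\{f(\theta_N)-f^*\}.
\]
The suprema are over all dimensions, problems, noises and initial guesses satisfying Assumptions 1--3 with the given $m$ and with $M+\sigma^2\le G^2$.

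\medskip\noindent\textbf{Contributions}

\smallskip\noindent$\bullet$ For non-increasing step-sizes under an explicit damping condition, we find the exact worst-case mean-squared error for given $m$, $H$ and initial gap (Theorem \ref{exact}).

\smallskip\noindent$\bullet$ For any weights with $\sup_j\eta_j<1$, we give a necessary and sufficient condition for convergence, and the exact order of $\cE_N$ for all square-summable step-sizes (Corollary \ref{bounded}). No monotonicity is assumed. This covers every pair of sequences for which Eq.~\eqref{old} was stated.

\smallskip\noindent$\bullet$ For slowly varying sequences, with any amount of damping, we determine both $\cE_N$ and $\cF_N$ up to absolute constants (Theorem \ref{slow}). For $t_j\propto j^{-\alpha}$ and $1-\eta_j\propto j^{-\beta}$ with $0\le\beta<1$, convergence holds exactly when $\beta<\alpha\le1+\beta$ (Corollary \ref{poly}).

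\smallskip\noindent$\bullet$ For constant-and-drop step-sizes, we bound the error of the last update of a stage for any constant weight, with an explicit stage length (Corollary \ref{stage}).

\medskip Section \ref{related} discusses earlier work, Section \ref{analysis} states the results, and Section \ref{concl} lists what remains open. The proofs are in the appendices.

\section{Related works}\label{related}

We first recall what is known for SG on non-smooth, strongly convex functions. Step-sizes $1/(mj)$ give mean-squared error $\cO(1/N)$ \cite{nemirovski}. The objective gap of the last update is $\cO(\log N/N)$ \cite{shamir}, and \cite{harvey} proves a matching lower bound. Recently, \cite{defeo} showed that every step-size sequence chosen without knowledge of the horizon incurs this logarithm for infinitely many $N$. Exact last-update bounds for the sub-gradient method on convex functions are given in \cite{zamani}.

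Most analyses of SGM assume smoothness. For small constant step-sizes, \cite{yuan} shows that SGM behaves like SG with step-size $t/(1-\eta)$, and \cite{gitman} studies the stationary distribution on quadratics. Almost sure rates appear in \cite{sebbouh}. The closest mean-square results, both unconstrained, are \cite{gadat,gallon}. In our notation, the scheme of \cite{gadat} corresponds to the line $\alpha=2\beta$ for smooth, strongly convex functions and to $\beta=1$ for quadratics. The analysis in \cite{gallon} gives upper bounds for a constant momentum parameter and polynomial step-sizes, and convergence for non-increasing, vanishing, non-summable step-sizes. It needs only one-point convexity, but its growth condition excludes a kink at the minimizer, so its hypotheses and ours are not nested.

For non-smooth convex functions, \cite{tao} obtains the optimal last-update rate of the projected heavy-ball method with weights $j/(j+2)$, whereas \cite{li} shows that a constant weight does not remove the logarithm. Under strong convexity, \cite{defazio,taoaaai} reach the gap $\cO(1/N)$ with averaging forms of momentum and particular coupled schedules. Thus it is known that suitable momentum removes the logarithm. What Theorem \ref{slow} adds is the error, from above and below, of every slowly varying schedule. We are not aware of an earlier result of this kind, or of an exact worst-case formula for Eq.~\eqref{sgm}.

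Our proofs borrow several ideas. Following an extrapolation of two consecutive updates goes back at least to \cite{ghadimi}, and \cite{tao} observed that this is compatible with projection. Our energies are discrete relatives of those used for the heavy-ball differential equation in \cite{aujol}. The friction level $3\sqrt{m/2}$ that appears there is the continuous-time form of condition \eqref{C1} below. Comparing with earlier updates instead of $\theta^*$ is the technique of \cite{shamir}. Our logarithmic lower bound follows \cite{harvey,li} in using a new coordinate at each step, with harmonic coefficients.

For constant-and-drop step-sizes, \cite{liu} analyzes multi-stage SGM on smooth functions. In the present setting, \cite[Theorem 4]{hwang} bounds the error of the stage average when the running mean of the weights tends to zero.

\section{Convergence analysis}\label{analysis}

We begin with the response of SGM on a quadratic. Fix a horizon $N\ge1$. Set $R_N=0$, $R_{N-1}=1$, and
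\begin{align}\label{R}
R_{j-1}=(1+\eta_j-mt_j)R_j-\eta_{j+1}R_{j+1}\qquad(j=N-1,\dots,0).
\end{align}
Define $w_j=t_jR_j$ and $A_j=R_{j-1}-\eta_jR_j$. These numbers depend only on $N$, $m$ and the two sequences, and
\begin{align}\label{A}
A_N=1,\qquad A_j=A_{j+1}-mw_j .
\end{align}
With $p_j=\max\{\eta_j,\eta_{j+1}\}^{1/3}$ and a fixed $q\in[0,1)$, we consider two alternative conditions:
\begin{align}
&t_{j+1}\le t_j\quad\text{and}\quad mt_j+(\eta_{j+1}-\eta_j)_+\le(1-p_j)(1-p_j^2);\tag{C1}\label{C1}\\
&\eta_j\le q^2\quad\text{and}\quad mt_j\le(1-q)^2.\tag{C2}\label{C2}
\end{align}
By concavity, $(1-p_j)(1-p_j^2)\ge\frac29(1-p_j^3)^2$. Hence, for two non-increasing sequences, \eqref{C1} holds if $mt_j\le\frac29(1-\eta_j)^2$. Condition \eqref{C1} also admits weights that increase to one. Condition \eqref{C2} requires no regularity of either sequence.

\begin{lem}\label{response}
(a) If $x_{-1}=x_0$ and $x_{j+1}=(1+\eta_j-mt_j)x_j-\eta_jx_{j-1}-t_jh_j$ for all $j$, then $x_N=A_0x_0-\sum_{j<N}w_jh_j$.

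\noindent(b) If \eqref{C1} holds for $j\ge j_0$, then $R_{j-1}\ge p_jR_j\ge0$ and $\eta_{j+1}R_{j+1}\le p_j^2R_j$ for $j_0\le j<N$.

\noindent(c) If \eqref{C2} holds for $j\ge j_0$, then $R_{j-1}\ge0$ and $\eta_jR_j\le qR_{j-1}$ for $j_0\le j\le N$.

\noindent In cases (b) and (c), $w_j\ge0$ and $0\le A_j\le A_{j+1}\le R_j$ for $j_0\le j<N$.
\end{lem}
\begin{proof}See Appendix \ref{app1}.\end{proof}

When damping is weak, the $R_j$ oscillate, and we use an energy instead. Define
\[
\delta_j=1-\eta_j,\qquad\gamma_j=\frac{t_j}{\delta_j},\qquad\omega_j=\min\{\delta_j,m\gamma_j\},\qquad d_j=\Big|\log\frac{t_{j+1}}{t_j}\Big|+\Big|\log\frac{\delta_{j+1}}{\delta_j}\Big| .
\]
Here $\gamma_j$ is the effective step-size, and $\omega_j$ will be the rate at which SGM forgets its past. With $v_j=\theta_j-\theta_{j-1}$ and $f_j=E\{f(\theta_j)-f^*\}$, let
\begin{align*}
V_j(y)&=E\|v_j+\delta_j(\theta_{j-1}-y)\|^2+E\|v_j\|^2+t_j(4-3\delta_j)f_{j-1},\\
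U_j&=E\|v_j\|^2/t_j+f_j+f_{j-1}.
\end{align*}

\begin{lem}\label{energy}
Suppose Assumptions 1--3 hold, and let $y\in D$ be a random point determined before $\xi_j$ is drawn. For any step-sizes and weights,
\begin{align}\label{en}
e^{-3d_j}V_{j+1}(y)\le V_j(y)-t_j\delta_j\big[U_j+mE\|\theta_j-y\|^2-2E\{f(y)-f^*\}\big]+2t_j^2G^2 .
\end{align}
\end{lem}
\begin{proof}See Appendix \ref{app2}.\end{proof}

\subsection{Diminishing-to-zero step-sizes}

Our first theorem says that, under \eqref{C1}, neither non-smoothness nor the constraint can make the mean-squared error larger than it is on a quadratic. The two theorems of this subsection also apply to constant step-sizes.

\begin{thm}\label{exact}
Suppose Assumptions 1--3 hold. In (i)--(iii), let $\theta_{-1}=\theta_0$, let the named condition hold for all $j\ge0$, and let $N\ge1$.

\noindent(i) Under \eqref{C1},
\begin{align}\label{main}
E\|\theta_N-\theta^*\|^2\le\frac2mA_0^2\,(f(\theta_0)-f^*)+H^2\sum_{j=0}^{N-1}w_j^2 .
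\end{align}
(ii) Under \eqref{C2},
\[
E\|\theta_N-\theta^*\|^2\le A_0^2\|\theta_0-\theta^*\|^2+\frac{1+q}{1-q}\,G^2\sum_{j=0}^{N-1}w_j^2 .
\]
(iii) Take $f(\theta)=\frac m2\theta^2$ on $D=[-r,r]$ with $r\ge\max\{|\theta_0|,\sigma/m\}$, and independent symmetric noises $\xi_j=\pm\sigma$. Then $H=\sigma$ and, under either condition, Eq.~\eqref{main} holds with equality. Hence, under \eqref{C1}, Eq.~\eqref{main} is the exact worst case for given $m$, $H$ and $f(\theta_0)-f^*$.

\noindent(iv) If one of the two conditions holds for all $j\ge j_0$, then $\cE_N=\Theta\big(\sum_{j=j_0}^{N-1}w_j^2\big)$.
\end{thm}
\begin{proof}See Appendix \ref{app3}.\end{proof}

For weights bounded away from one, the rate has a closed form.

\begin{cor}\label{bounded}
Let $\sup_j\eta_j<1$, and put $\Lambda_i=1+\eta_{i+1}+\eta_{i+1}\eta_{i+2}+\cdots$. Then $\cE_N\to0$ if and only if $t_j\to0$ and $\sum_jt_j=\infty$. Moreover, if $\sum_jt_j^2<\infty$, then
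\begin{align}\label{true}
\cE_N=\Theta\Big(\sum_{j=0}^{N-1}t_j^2\exp\Big(-2m\sum_{i=j+1}^{N-1}t_i\Lambda_i\Big)\Big).
\end{align}
\end{cor}
\begin{proof}See Appendix \ref{app5}.\end{proof}

Since $\Lambda_i\ge1$, such momentum never worsens the order of the error. For $t_j=1/(m(j+1)^\alpha)$ with $\frac12<\alpha\le1$, Eq.~\eqref{true} gives $\Theta(N^{-\alpha})$ for all such weights. At $\alpha=1$, this improves the rates $\cO(\log N/N)$ and $\cO(N^{-\beta})$, given in \cite{hwang} for $\eta_j=(j+1)^{-1}$ and $\eta_j=(j+1)^{-\beta}$, to $\Theta(1/N)$.

For $\alpha<1$, it shows that Eq.~\eqref{old} cannot hold as stated. Indeed, take $\eta_j=0$ and $\alpha=3/4$. The problem in Theorem \ref{exact}(iii) has error at least $\sigma^2t_{N-1}^2$, whereas Eq.~\eqref{old} would give $\cO(e^{-4N^{1/4}})$. The discrepancy arises where \cite{hwang} replaces the partial products $\prod_{k>i}(1-mt_k)$ by the full product, which is smaller.

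We next allow any amount of damping, and we also treat the objective gap. We require that the sequences change slowly compared with the forgetting rate:
\begin{align}\tag{C3}\label{C3}
mt_j\le1\quad\text{and}\quad d_j\le\omega_j/40 .
\end{align}

\begin{thm}\label{slow}
Let \eqref{C3} hold for $j\ge j_0$. Then $1/\omega_N=\cO(N)$, so all sufficiently large $N$ satisfy
\begin{align}\label{burn}
\sum_{j=j_0}^{N-1}\omega_j\ge40\log\frac{e}{mt_{j_0}} .
\end{align}
For every $N$ satisfying Eq.~\eqref{burn}, with $\bar\gamma_N=\min\{\frac{t_N}{1-\eta_N},\frac1m\}$ and $\rho_N=\frac{(1-\eta_N)^2}{mt_N}$,
\begin{align}
c\,G^2\bar\gamma_N/m&\le\cE_N\le100\,G^2\bar\gamma_N/m,\label{mse}\\
c\,G^2\bar\gamma_N\log(e+\rho_N)&\le\cF_N\le C\,G^2\bar\gamma_N\log(e+\rho_N).\label{gap}
\end{align}
\end{thm}
\begin{proof}See Appendix \ref{app4}.\end{proof}

At a fixed effective step-size, momentum therefore leaves the order of the mean-squared error unchanged, but it reduces the objective gap. The logarithm is bounded exactly when $1-\eta_N=\cO(\sqrt{mt_N})$.

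Under \eqref{C3}, both $\delta_N$ and $\gamma_N$ are at least $c'/N$. Hence Eq.~\eqref{gap} identifies all rate-optimal schedules in this class:
\[
\cF_N=\cO(1/N)\quad\Longleftrightarrow\quad 1-\eta_N=\Theta(1/N)\ \text{ and }\ t_N=\Theta(1/N^2).
\]
An example is $1-\eta_j=b/j$ and $t_j=b^2/(mj^2)$ for large $j$, with $b\ge120$. The next result covers weights that approach one more slowly, or stay constant.

\begin{cor}\label{poly}
Let $t_j=\kappa j^{-\alpha}$ and $1-\eta_j=bj^{-\beta}$ for all large $j$, where $\kappa,b,\alpha>0$ and $0\le\beta<1$.

\noindent(i) If $\alpha\le\beta$ or $\alpha>1+\beta$, then $\cE_N=\Theta(1)$.

\noindent(ii) If $\beta<\alpha<1+\beta$, then $\cE_N=\Theta(N^{\beta-\alpha})$. Moreover, $\cF_N=\Theta(N^{\beta-\alpha})$ if $\alpha\le2\beta$, and $\cF_N=\Theta(N^{\beta-\alpha}\log N)$ if $\alpha>2\beta$.

\noindent(iii) If $\alpha=1+\beta$, put $\zeta=2m\kappa/b$. Then $\cE_N$ is $\Theta(1/N)$ for $\zeta>1$, $\Theta(\log N/N)$ for $\zeta=1$, and $\Theta(N^{-\zeta})$ for $\zeta<1$.
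\end{cor}
\begin{proof}See Appendix \ref{app5}.\end{proof}

\subsection{Constant-and-drop step-sizes}

In this strategy, the run is split into stages, and the step-size is lowered between stages. We consider one stage with a constant step-size $t\le1/m$ and a constant weight $\eta\in[0,1)$, and count iterations from its start.

\begin{cor}\label{stage}
Suppose Assumptions 1--3 hold.

\noindent(i) If $N\ge40\max\{\frac1{1-\eta},\frac{1-\eta}{mt}\}\log\frac e{mt}$, then, from any initial pair,
\[
E\|\theta_N-\theta^*\|^2\le\frac{100\,G^2t}{m(1-\eta)}.
\]
(ii) If $mt\le(1-\eta^{1/3})(1-\eta^{2/3})$ and $\theta_{-1}=\theta_0$, then, for all $N\ge1$,
\[
E\|\theta_N-\theta^*\|^2\le\frac2m(1-mt)^{2N}(f(\theta_0)-f^*)+\frac{(1+\eta)H^2t}{m(1-\eta)(2+2\eta-mt)} .
\]
The last term is the limiting error of the problem in Theorem \ref{exact}(iii).
\end{cor}
\begin{proof}See Appendix \ref{app5}.\end{proof}

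With the stage lengths in (i), the last updates of the stages converge in mean square whenever $t/(1-\eta)\to0$ across stages. Unlike in \cite[Theorem 4]{hwang}, neither averaging nor decay of the weights is needed.

\section{Conclusions and discussions}\label{concl}

For the mean-squared error, a well-damped SGM is exactly as good on non-smooth constrained problems as on a quadratic. For slowly varying sequences, the order of this error depends only on $t_N/(1-\eta_N)$. The objective gap also depends on $(1-\eta_N)^2/(mt_N)$, and this is where large momentum has a worst-case advantage over SG.

Some questions remain open. Our rates do not cover weights that approach one irregularly, outside \eqref{C1} and \eqref{C3}. The constants in Theorem \ref{slow} are not optimized, so it reaches $1-\eta_j=b/j$ only for large $b$. Finally, the problems used for its lower bounds depend on $N$ and may have large dimension. The objective gap in a fixed dimension could be smaller.

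\begin{thebibliography}{99}
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\bibitem{hwang} W.-L. Hwang, ``Convergence rates of stochastic gradient method with independent sequences of step-size and momentum weight,'' arXiv preprint, August 2024.
\bibitem{nemirovski} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, 2009.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{ICML}, 2013.
\bibitem{harvey} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{COLT}, 2019.
\bibitem{defeo} F. de Feo, ``Optimal last-iterate rates for strongly convex stochastic gradient descent,'' arXiv:2612.41420.
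\bibitem{zamani} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' \emph{SIAM J. Optim.}, vol. 35, 2025.
\bibitem{yuan} K. Yuan, B. Ying, and A. H. Sayed, ``On the influence of momentum acceleration on online learning,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{gitman} I. Gitman, H. Lang, P. Zhang, and L. Xiao, ``Understanding the role of momentum in stochastic gradient methods,'' in \emph{NeurIPS}, 2019.
\bibitem{sebbouh} O. Sebbouh, R. M. Gower, and A. Defazio, ``Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball,'' in \emph{COLT}, 2021.
\bibitem{gadat} S. Gadat, F. Panloup, and S. Saadane, ``Stochastic heavy ball,'' \emph{Electron. J. Stat.}, vol. 12, 2018.
\bibitem{gallon} D. Gallon and A. Jentzen, ``Strong error analysis for the stochastic momentum optimizer,'' arXiv:2608.04245.
\bibitem{tao} W. Tao, S. Long, G. Wu, and Q. Tao, ``The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods,'' in \emph{ICLR}, 2021.
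\bibitem{li} X. Li, M. Liu, and F. Orabona, ``On the last iterate convergence of momentum methods,'' in \emph{ALT}, 2022.
\bibitem{defazio} A. Defazio and R. M. Gower, ``The power of factorial powers: New parameter settings for (stochastic) optimization,'' in \emph{ACML}, 2021.
\bibitem{taoaaai} W. Tao, W. Li, Z. Pan, and Q. Tao, ``Gradient descent averaging and primal-dual averaging for strongly convex optimization,'' in \emph{AAAI}, 2021.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' in \emph{European Control Conference}, 2015.
\bibitem{aujol} J.-F. Aujol, C. Dossal, and A. Rondepierre, ``Convergence rates of the heavy ball method for quasi-strongly convex optimization,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{liu} Y. Liu, Y. Gao, and W. Yin, ``An improved analysis of stochastic gradient descent with momentum,'' in \emph{NeurIPS}, 2020.
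\end{thebibliography}

\appendix

\medskip\noindent Throughout the appendices, we translate the problem so that $\theta^*=0\in D$ and $f^*=0$, and we write $a_j=mt_j$.

\section{Proof of Lemma \ref{response}}\label{app1}

(a) By Eq.~\eqref{R}, any vectors $x_j,x_{j-1},h_j$ satisfy
\begin{align}\label{tele}
R_j\big[(1+\eta_j-a_j)x_j-\eta_jx_{j-1}-t_jh_j\big]-\eta_{j+1}R_{j+1}x_j=R_{j-1}x_j-\eta_jR_jx_{j-1}-w_jh_j .
\end{align}
Thus $R_{j-1}x_j-\eta_jR_jx_{j-1}$ changes by $-w_jh_j$ at step $j$. It equals $A_0x_0$ at $j=0$ and $x_N$ at $j=N$.

(b) We use backward induction on $j$. We have $R_j\ge\eta_{j+1}^{1/3}R_{j+1}\ge0$, trivially if $j=N-1$ and by the induction hypothesis otherwise. Hence $\eta_{j+1}R_{j+1}\le p_j^2R_j$. Because $\eta_j=p_j^3-(\eta_{j+1}-\eta_j)_+$, Eq.~\eqref{R} and \eqref{C1} give
\[
R_{j-1}\ge\big[1+p_j^3-p_j^2-(1-p_j)(1-p_j^2)\big]R_j=p_jR_j .
\]
In particular, $A_j\ge p_j(1-p_j^2)R_j\ge0$.

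(c) The claim is trivial for $j=N$. If it holds for $j+1$, then
\[
R_{j-1}\ge(1+\eta_j-(1-q)^2-q)R_j=(\eta_j+q-q^2)R_j\ge0 .
\]
Also, $q(\eta_j+q-q^2)\ge\eta_j$ because $\eta_j\le q^2$. This proves the claim for $j$, and $A_j\ge(1-q)R_{j-1}\ge0$.

The last assertion now follows from Eq.~\eqref{A} and $A_{j+1}=R_j-\eta_{j+1}R_{j+1}$. \qed

\section{Proof of Lemma \ref{energy}}\label{app2}

Write $t,\eta,\delta$ for the values at step $j$, and let $z=v_j+\delta(\theta_{j-1}-y)=\eta v_j+\delta(\theta_j-y)$. Projection does not increase the distance to the points $\eta\theta_j+\delta y$ and $\theta_j$ of $D$. Therefore
\[
\|v_{j+1}+\delta(\theta_j-y)\|\le\|z-tg_j\|,\qquad\|v_{j+1}\|\le\|\eta v_j-tg_j\| .
\]
By Assumptions 1--3, $E\|g_j\|^2\le G^2$ and
\[
E\{g_j^\top v_j\}\ge f_j-f_{j-1},\qquad E\{g_j^\top(\theta_j-y)\}\ge f_j-Ef(y)+\tfrac m2E\|\theta_j-y\|^2 .
\]
Let $\tilde V$ be $V_{j+1}(y)$ with $(t_{j+1},\delta_{j+1})$ replaced by $(t,\delta)$. Since $4-3\delta=4\eta+\delta$, squaring and adding gives
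\begin{align*}
\tilde V&\le E\|z\|^2+\eta^2E\|v_j\|^2-4t\eta(f_j-f_{j-1})-2t\delta\big(f_j-Ef(y)+\tfrac m2E\|\theta_j-y\|^2\big)\\
&\qquad+2t^2G^2+t(4\eta+\delta)f_j\\
&=V_j(y)-(1-\eta^2)E\|v_j\|^2-t\delta\big[f_j+f_{j-1}+mE\|\theta_j-y\|^2-2Ef(y)\big]+2t^2G^2 .
\end{align*}
As $1-\eta^2\ge\delta$, this is at most the right-hand side of Eq.~\eqref{en}.

It remains to show $V_{j+1}(y)\le e^{3d_j}\tilde V$. For fixed vectors $v,x$ and $F\ge0$, consider
\[
\Phi(t,\delta)=\|v+\delta x\|^2+\|v\|^2+t(4-3\delta)F\qquad(t>0,\ 0<\delta\le1).
\]
Clearly $|t\,\partial_t\Phi|\le\Phi$. With $z'=v+\delta x$, we have $|\delta\,\partial_\delta\Phi|=|2z'^\top(z'-v)-3\delta tF|\le3\Phi$. Integrating in $\log t$ and $\log\delta$ and taking expectations proves the claim. \qed

\section{Proof of Theorem \ref{exact}}\label{app3}

Put $h_j=g_j-m\theta_j$ and $\phi(\theta)=f(\theta)-\frac m2\|\theta\|^2$. By Eq.~\eqref{basic}, $\phi\ge0=\phi(0)$ on $D$. Assumption 1 says that $\phi(y)\ge\phi(\theta_j)+(s_j-m\theta_j)^\top(y-\theta_j)$ for $y\in D$. With $\phi_j=E\phi(\theta_j)$, it follows that
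\begin{align}\label{phi}
E\{h_j^\top\theta_j\}\ge\phi_j\ge0,\qquad E\{h_j^\top v_j\}\ge\phi_j-\phi_{j-1}.
\end{align}
Define
\[
u_j=R_{j-1}\theta_j-\eta_jR_j\theta_{j-1}=A_j\theta_j+\eta_jR_jv_j ,
\]
so that $u_0=A_0\theta_0$ and $u_N=\theta_N$. By Lemma \ref{response}, $0\le\eta_{j+1}R_{j+1}\le R_j$. If $R_j>0$, the point $y=(\eta_{j+1}R_{j+1}/R_j)\theta_j$ therefore lies in $D$, and $u_{j+1}=R_j(\theta_{j+1}-y)$. Projection does not increase the distance to $y$, so Eq.~\eqref{tele} gives $\|u_{j+1}\|\le\|u_j-w_jh_j\|$. If $R_j=0$, this holds because $u_{j+1}=0$. Thus
\begin{align}\label{u}
E\|u_{j+1}\|^2\le E\|u_j\|^2-2w_jE\{h_j^\top u_j\}+H^2w_j^2 .
\end{align}

(i) Since $A_j,R_j\ge0$, Eq.~\eqref{phi} gives $E\{h_j^\top u_j\}\ge R_{j-1}\phi_j-\eta_jR_j\phi_{j-1}$. By Lemma \ref{response}(b) and $t_{j+1}\le t_j$,
\[
t_{j+1}\eta_{j+1}R_{j+1}^2=t_{j+1}\eta_{j+1}^{1/3}\big(\eta_{j+1}^{1/3}R_{j+1}\big)^2\le t_jp_jR_j^2\le w_jR_{j-1}.
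\]
Hence $\Psi_j=E\|u_j\|^2+2t_j\eta_jR_j^2\phi_{j-1}$ satisfies $\Psi_{j+1}\le\Psi_j+H^2w_j^2$, and $\Psi_N=E\|\theta_N\|^2$. Finally, by \eqref{C1} and the bound on $A_0$ in Appendix \ref{app1},
\[
a_0\eta_0R_0^2\le p_0^3(1-p_0)(1-p_0^2)R_0^2\le p_0^2(1-p_0^2)^2R_0^2\le A_0^2 .
\]
So $\Psi_0\le A_0^2\big(\|\theta_0\|^2+\frac2m\phi(\theta_0)\big)=\frac2mA_0^2f(\theta_0)$.

(ii) Let $B_j=\eta_jR_j(E\|v_j\|^2)^{1/2}$. By Eq.~\eqref{phi} and the Cauchy--Schwarz inequality, $E\{h_j^\top u_j\}\ge-GB_j$. From $\|v_{j+1}\|\le\eta_j\|v_j\|+t_j\|g_j\|$ and Lemma \ref{response}(c), we get $B_{j+1}\le q(B_j+Gw_j)$. As $B_0=0$,
\[
2G\sum_jw_jB_j\le2G^2\sum_{i<j}q^{j-i}w_iw_j\le G^2\sum_{i<j}q^{j-i}(w_i^2+w_j^2)\le\frac{2q}{1-q}G^2\sum_jw_j^2 .
\]
Summing Eq.~\eqref{u} proves (ii).

(iii) Without projection, Lemma \ref{response}(a) gives $\theta_N=A_0\theta_0-\sum_jw_j\xi_j$. The coefficients $A_0,w_j$ are non-negative, and $A_0+m\sum_jw_j=1$ by Eq.~\eqref{A}. So $|\theta_N|\le r$. This holds for every horizon, and hence the projection never acts. Therefore $E\theta_N^2=A_0^2\theta_0^2+\sigma^2\sum_jw_j^2$.

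(iv) Start the arguments for (i) and (ii) at $j_0$. By Eq.~\eqref{basic} and $0\le A_{j_0}\le R_{j_0}$, both $\Psi_{j_0}$ and $B_{j_0}^2$ are at most $C'w_{j_0}^2$. The additional term $2GB_{j_0}\sum_{j\ge j_0}q^{j-j_0}w_j$ in (ii) is at most $C'\sum_{j\ge j_0}w_j^2$. This gives the upper bound. For the lower bound, use the problem in (iii) with $\theta_{-1}=\theta_0=0$, $\sigma^2=G^2/2$, $r=\sigma/m$, and no noise before step $j_0$. Then $M=\sigma^2$. Since $m\sum_{j\ge j_0}w_j\le1$, the projection never acts, and the error is $\sigma^2\sum_{j\ge j_0}w_j^2$. \qed

\section{Proof of Theorem \ref{slow}}\label{app4}

Write $t,a,\delta,\gamma,\omega,\rho$ for the values at index $N$. Since $|\log(\omega_{j+1}/\omega_j)|\le d_j\le\omega_j/40$ and $\omega_j\le1$,
\[
|1/\omega_{j+1}-1/\omega_j|\le(e^{\omega_j/40}-1)/\omega_j\le1/39 .
\]
This proves $1/\omega_N=\cO(N)$. Let $I=\{j\ge j_0:|j-N|\le5/\omega\}$. On $I$ we have $\omega_j\le\frac{39}{34}\omega$, and $|I|\le11/\omega$. Hence
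\[
\sum_{j\in I}\omega_j\le13,\qquad\sum_{j\in I}d_j\le\frac13 .
\]
It follows that on $I$ the numbers $t_j,\delta_j,\omega_j$ are within a factor $2$ of $t,\delta,\omega$. Also, Eq.~\eqref{burn} forces $j_0\notin I$, so $I$ contains every integer within $5/\omega$ of $N$.

By Eq.~\eqref{basic}, it suffices to prove the upper bounds with $\gamma$ in place of $\bar\gamma_N$.

\medskip\noindent\textbf{Upper bound in Eq.~\eqref{mse}.} Let $V_j=V_j(0)$. Its first term is $E\|\eta_jv_j+\delta_j\theta_j\|^2$, so
\begin{align}\label{Vup}
V_j\le2\delta_j^2E\|\theta_j\|^2+3E\|v_j\|^2+4t_jf_{j-1}.
\end{align}
Using $\omega_j\le a_j/\delta_j$ for the first term and $\omega_j\le\delta_j$ for the others, we get $\omega_jV_j\le4t_j\delta_j(U_j+mE\|\theta_j\|^2)$. Lemma \ref{energy} yields
\[
V_{j+1}\le e^{3d_j}\big[(1-\omega_j/4)V_j+2t_j^2G^2\big].
\]
Let $Y_j=\omega_jV_j/(t_j^2G^2)$. The logarithm of $\omega_j/t_j^2=\min\{\delta_j/t_j^2,\,m/(t_j\delta_j)\}$ changes by at most $2d_j$ per step. Since $e^x(1-2x)\le1-x$ for $0\le x\le\frac18$,
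\[
Y_{j+1}\le e^{\omega_j/8}\big[(1-\omega_j/4)Y_j+2\omega_j\big]\le(1-\omega_j/8)Y_j+3\omega_j .
\]
Thus $Y_j\le24+Y_{j_0}\exp(-\frac18\sum_{i=j_0}^{j-1}\omega_i)$. Eqs.~\eqref{basic} and \eqref{Vup} give $Y_{j_0}\le16/a_{j_0}^2$. For $j\in I$, the sum in the exponent is at least $40\log(e/a_{j_0})-13$. Therefore
\begin{align}\label{V25}
V_j\le25\,t_j^2G^2/\omega_j\qquad(j\in I).
\end{align}
From $\delta\theta_N=(\eta_Nv_N+\delta\theta_N)-\eta_Nv_N$, we get $\delta^2E\|\theta_N\|^2\le2V_N$. From $\theta_N=\theta_{N-1}+v_N$, Eq.~\eqref{basic} and $a\le1$, we get $aE\|\theta_N\|^2\le4tf_{N-1}+2E\|v_N\|^2\le4V_N$. Since $\omega\max\{\delta^2,a\}=a\delta$, Eq.~\eqref{V25} gives $E\|\theta_N\|^2\le100G^2\gamma/m$.

\medskip\noindent\textbf{Upper bound in Eq.~\eqref{gap}.} Let $k\in I$ with $k\le N$, and let $y\in D$ be determined before $\xi_k$ is drawn. Multiply Eq.~\eqref{en} by $\pi_j=\exp(-3\sum_{i=k}^{j-1}d_i)\in[1/e,1]$ and sum over $k\le j\le N$. As $V_{N+1}(y)\ge t_{N+1}f_N$,
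\begin{align}\label{window}
c\,tf_N+\sum_{j=k}^N\pi_jt_j\delta_j\big(U_j-2Ef(y)\big)\le V_k(y)+C(N-k+1)t^2G^2 .
\end{align}
Let $\tau_i=2^i\lceil1/\delta\rceil$, and let $L\ge0$ be the least index with $\tau_L\ge1/\omega$. Then $\tau_L\le2/\omega$. Also $L+1\le C\log(e+\rho)$, because $\delta/\omega=\max\{1,\rho\}$. Define
\[
\mu_i=\min\{U_j:N-\tau_i\le j\le N\}\qquad(0\le i\le L).
\]
Taking $y=0$ and $k=N-\tau_L$ in Eq.~\eqref{window} and using Eq.~\eqref{V25}, we obtain $\mu_L\le C\gamma G^2$.

Now fix $i$, let $k$ attain the minimum $\mu_i$, and take $y=(\theta_k+\theta_{k-1})/2$. The index $k$ is deterministic. By convexity, $2Ef(y)\le U_k=\mu_i$. Since $v_k+\delta_k(\theta_{k-1}-y)=(1-\delta_k/2)v_k$, we also have $V_k(y)\le4t_k\mu_i$. All differences $U_j-\mu_i$ with $k\le j\le N$ are non-negative, so Eq.~\eqref{window} implies
\begin{align}\label{scale}
f_N+\delta\sum_{j=k}^N(U_j-\mu_i)\le C(\mu_i+\tau_itG^2).
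\end{align}
Let $i\ge1$. If $k\ge N-\tau_{i-1}$, then $\mu_{i-1}=\mu_i$. Otherwise, the sum in Eq.~\eqref{scale} is at least $\tau_{i-1}(\mu_{i-1}-\mu_i)$. As $\delta\tau_{i-1}\ge2^{i-1}$, in both cases
\[
\mu_{i-1}\le(1+C2^{-i})\mu_i+C\gamma G^2 .
\]
The product $\prod_{i\ge1}(1+C2^{-i})$ is finite, so $\mu_0\le C(L+1)\gamma G^2$. Eq.~\eqref{scale} with $i=0$ now gives $f_N\le C(L+1)\gamma G^2$.

\medskip\noindent\textbf{Lower bounds.} Let $n\le4/\omega$, and index the coordinates of $\mathbb R^n$ by $j=N-n,\dots,N-1$. Take
\[
D=\Big\{\|\theta\|\le\frac G{4m}\Big\},\qquad f(\theta)=\frac m2\|\theta\|^2+\sum_j\lambda_j|\theta^{(j)}|,\qquad\theta_{-1}=\theta_0=0,
\]
with $\lambda_j\ge0$ and $\|\lambda\|\le G/4$. Sub-gradients are chosen with $\operatorname{sign}(0)=0$. For $N-n\le j<N$, the noise $\xi_j$ is $\pm\sigma$ times the $j$th coordinate vector, with independent symmetric signs. At all other steps it is zero. If $\sigma\le G/2$, then $M+\sigma^2\le G^2$.

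We analyze the run without projection and check that it stays in $D$ up to step $N$. Write $w_{k,j}$ for the coefficient $w_j$ at horizon $k$, where $N-n\le j<k\le N$.

\smallskip\noindent\emph{Case 1: $\rho\ge2^{12}$.} Here $\omega=m\gamma=\delta/\rho$. Take $n=\lfloor1/(8\omega)\rfloor$, so that $n\ge1/(16\omega)\ge4\sqrt\rho/\delta$. At horizon $k$, the relation $R_j=A_{j+1}+\eta_{j+1}R_{j+1}$ gives
\[
R_j=\sum_{i=j+1}^kA_i\prod_{l=j+1}^{i-1}\eta_l .
\]
Suppose $A_i\in[\frac12,1]$ for $j<i\le k$. A product of $p$ weights with indices in $I$ lies between $1-2\delta p$ and $(1-\delta/2)^p$. Hence $R_j/\min\{k-j,1/\delta\}\in[\frac1{16},2]$, and likewise for the later indices. In particular, $0\le w_{k,i}\le4\gamma$ for $j\le i<k$. Then Eq.~\eqref{A} gives $1\ge A_j\ge1-4nm\gamma\ge\frac12$. By backward induction,
\begin{align}\label{wkj}
\tfrac1{32}\,t\min\{k-j,1/\delta\}\le w_{k,j}\le4t\min\{k-j,1/\delta\}.
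\end{align}
Thus $w_{k,i}\le128w_{k,j}$ for $j<i<k$. Choose $\sigma=G/8$ and $\lambda_j=\sigma/(256(N-j))$.

Coordinate $j$ is zero up to step $j$. By Lemma \ref{response}(a) and induction on $k>j$, it then keeps the sign opposite to that of its noise, and
\[
|\theta_k^{(j)}|=\sigma w_{k,j}-\lambda_j\sum_{j<i<k}w_{k,i}\in\big[\tfrac12\sigma w_{k,j},\,\sigma w_{k,j}\big].
\]
So $\|\theta_k\|^2\le16n\sigma^2\gamma^2\le2\sigma^2\gamma/m\le G^2/(32m^2)$, and the run stays in $D$. By Eq.~\eqref{wkj}, $|\theta_N^{(j)}|\ge cG\gamma$ whenever $N-j\ge1/\delta$. Consequently,
\[
\|\theta_N\|^2\ge cnG^2\gamma^2\ge\frac{cG^2\gamma}m,\qquad f(\theta_N)\ge cG^2\gamma\sum_{1/\delta\le l\le n}\frac1l\ge cG^2\gamma\log(e+\rho).
\]

\noindent\emph{Case 2: $\rho<2^{12}$.} Take $\lambda=0$ and $n=2\nu$, where $\nu=\lceil1/\delta\rceil$. By Lemma \ref{response}(a), $\|\theta_k\|^2=\sigma^2\sum_jw_{k,j}^2$ for every choice of signs. We claim that
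\begin{align}\label{claim}
\sum_{j=N-n}^{k-1}w_{k,j}^2\le\frac{C\gamma}m\quad(k\le N),\qquad\sum_{j=N-n}^{N-1}w_{N,j}^2\ge\frac{c\gamma}m .
\end{align}
Given the claim, choose $\sigma^2=cG^2\min\{1,1/(m\gamma)\}$ with $c$ small. The run then stays in $D$, and $\|\theta_N\|^2\ge cG^2\bar\gamma_N/m$. Both lower bounds follow, since $f=\frac m2\|\cdot\|^2$ and $\rho$ is bounded.

To prove the claim, define at horizon $k$
\[
J_j=A_{j+1}^2-a_jA_{j+1}R_j+a_jR_j^2 .
\]
Then $J_{k-1}=1$, and $J_j\ge\frac12(A_{j+1}^2+a_jR_j^2)$ because $a_j\le1$. The relations $A_{j+1}=A_j+a_jR_j$ and $R_{j-1}=A_j+\eta_jR_j$ give
\begin{align}\label{J}
J_{j-1}=A_j^2+a_{j-1}\eta_jR_{j-1}R_j,\qquad J_j=A_j^2+a_jR_j(R_{j-1}+\delta_jR_j).
\end{align}
By \eqref{C3}, $|a_{j-1}\eta_j-a_j|\le Ca\delta$. Hence, for $N-n<j<k$,
\begin{align}\label{dJ}
|J_{j-1}-J_j|\le Ca\delta(R_j^2+R_{j-1}^2)\le C\delta J_j ,
\end{align}
where the last step uses $|R_{j-1}|\le|A_{j+1}|+|R_j|$. Since $n\delta\le4$, we get $J_j\le C$ for $N-n\le j<k$. Thus $|A_{j+1}|\le C$ and $R_j^2\le C/a$, and $\sum_jw_{k,j}^2\le Cnt^2/a\le C\gamma/m$.

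Now let $k=N$, $S=\sum_{j=N-n}^{N-1}R_j^2$ and $\epsilon=a\delta S$. The first inequality in Eq.~\eqref{dJ} gives $J_j\ge1-C\epsilon$ for $N-n\le j<N$. Choose $l\in[N-2\nu,N-\nu-1]$ with $R_l^2\le S/\nu$. Using $\delta^2\le Ca$ and Eq.~\eqref{J},
\[
A_jR_{j-1}-A_{j+1}R_j=A_j^2-\delta_jA_jR_j-a_jR_j^2\ge\tfrac12J_{j-1}-Ca(R_j^2+R_{j-1}^2).
\]
Sum over $l<j<N$. There are between $\nu$ and $2\nu$ terms, and $aS\le\nu\epsilon$, so
\[
\frac\nu2-C\nu\epsilon\le A_{l+1}R_l\le C\sqrt{S/\nu}\le C\sqrt{\epsilon/a}\le C\nu\sqrt\epsilon .
\]
Hence $\epsilon\ge c$, and $\sum_jw_{N,j}^2\ge t^2S/4\ge c\gamma/m$. This proves Eq.~\eqref{claim}. \qed

\section{Proofs of Corollaries \ref{bounded}, \ref{poly} and \ref{stage}}\label{app5}

Suppose Lemma \ref{response}(b) or (c) applies, and $a_jR_j\le A_{j+1}/2$ for $j_0\le j<N$. By Eq.~\eqref{A}, all these $A_j$ are positive. The ratios $\ell_j=R_j/A_{j+1}\ge1$ satisfy $a_j\ell_j\le\frac12$, $\ell_{N-1}=1$, and
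\begin{align}\label{ell}
w_j=t_j\ell_j\prod_{i=j+1}^{N-1}(1-a_i\ell_i),\qquad\ell_{j-1}=1+\frac{\eta_j\ell_j}{1-a_j\ell_j}=1+\eta_j\ell_j+\cO(a_j\ell_j^2).
\end{align}

\noindent\textbf{Corollary \ref{bounded}.} Consider the quadratic problem from the proof of Theorem \ref{exact}(iv), with noise only at step $N-1$. It gives $\cE_N\ge\frac12G^2\min\{t_{N-1},1/m\}^2$, so $t_j\to0$ is necessary.

Assume $t_j\to0$. Choose $q<1$ with $q^2\ge\sup_j\eta_j$, and $j_0$ with $a_j\le(1-q)^2/2$ for $j\ge j_0$. Lemma \ref{response}(c) gives $A_{j+1}\ge(1-q)R_j$. So Eq.~\eqref{ell} applies with $\ell_j\le1/(1-q)$, and Theorem \ref{exact}(iv) applies as well. If $\sum_jt_j<\infty$, then $w_{j_0}\ge c'$, and $\cE_N$ stays away from zero. If $\sum_jt_j=\infty$, then $\max_{j\ge j_0}w_j\to0$ as $N\to\infty$. Since $\sum_{j\ge j_0}w_j\le1/m$, we get $\cE_N\to0$.

Now let $\sum_jt_j^2<\infty$ and $\epsilon_j=|\ell_j-\Lambda_j|$. Since $\Lambda_{j-1}=1+\eta_j\Lambda_j$, Eq.~\eqref{ell} gives $\epsilon_{j-1}\le q^2\epsilon_j+C'a_j$, with $\epsilon_{N-1}\le C'$. Young's convolution inequality yields $\sum_j\epsilon_j^2\le C'$, and hence $\sum_ja_j\epsilon_j\le C'$. Therefore
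\[
\sum_{i=j+1}^{N-1}\log(1-a_i\ell_i)=-\sum_{i=j+1}^{N-1}a_i\Lambda_i+\cO(1)
\]
uniformly in $j_0\le j<N$. This proves Eq.~\eqref{true} with the sum starting at $j_0$. Each of the finitely many earlier terms is a fixed multiple of the term $j=j_0$. \qed

\medskip\noindent\textbf{Corollary \ref{poly}.} If $\alpha<1+\beta$, then $d_j=\cO(1/j)$ and $j\omega_j\to\infty$. So \eqref{C3} holds eventually, and Theorem \ref{slow} gives (ii) and the first case of (i).

Let $\alpha\ge1+\beta$. Then $a_j+(\eta_{j+1}-\eta_j)_+=\cO(j^{-1-\beta})=o(\delta_{j+1}^2)$, so \eqref{C1} holds eventually. Lemma \ref{response}(b) gives $A_{j+1}\ge(1-p_j^2)R_j\ge\frac23\delta_{j+1}R_j$. For large $j_0$, Eq.~\eqref{ell} therefore applies with $\ell_j\le C'j^\beta$ and $a_j\ell_j\le C'j^{\beta-\alpha}$. If $\alpha>1+\beta$, the last bound is summable. Then $w_{j_0}\ge c'$, and Theorem \ref{exact}(iv) completes (i).

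Let $\alpha=1+\beta$, so that $a_j=\zeta\delta_j/(2j)$. Put $\epsilon_j=|\ell_j-1/\delta_j|\le C'j^\beta$. Since $1/\delta_{j-1}=1+\eta_j/\delta_j+\cO(j^{\beta-1})$, Eq.~\eqref{ell} gives
\[
\delta_j\epsilon_j\le\epsilon_j-\epsilon_{j-1}+C'j^{\beta-1}.
\]
Dividing by $j$ and summing by parts yields $\sum_ja_j\epsilon_j\le C'$, because $\beta<1$. Also $\sum_j(a_j\ell_j)^2\le C'$. Hence the product in Eq.~\eqref{ell} is $\Theta((j/N)^{\zeta/2})$, and $w_j\le C'j^{-1}(j/N)^{\zeta/2}$. The weights are non-decreasing from $j_0$ on, so for $j_0\le j\le N/2$ we have $\ell_j\ge\sum_{i=0}^{N-1-j}\eta_j^i\ge c'j^\beta$. This gives the matching lower bound on $w_j$ in that range. By Theorem \ref{exact}(iv), $\cE_N=\Theta(N^{-\zeta}\sum_{j=1}^Nj^{\zeta-2})$, which is (iii). \qed

\medskip\noindent\textbf{Corollary \ref{stage}.} Part (i) is Theorem \ref{slow} with $j_0=0$ and $d_j=0$. In (ii), condition \eqref{C1} holds. Since $R_j\ge A_{j+1}$, Eq.~\eqref{A} gives $0\le A_0\le(1-mt)^N$. By Eq.~\eqref{R}, $R_{N-1},R_{N-2},\dots$ is the impulse response of the second-order autoregression with coefficients $\varphi_1=1+\eta-mt$ and $\varphi_2=-\eta$. This autoregression is stable, as $|\varphi_2|<1$ and $|\varphi_1|<1-\varphi_2$. Thus, as $N\to\infty$, the sum $\sum_{j=0}^{N-1}R_j^2$ increases to its stationary variance under unit noise, which by the Yule--Walker equations is
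\[
\frac{1-\varphi_2}{(1+\varphi_2)\big((1-\varphi_2)^2-\varphi_1^2\big)}=\frac{1+\eta}{(1-\eta)\,mt\,(2+2\eta-mt)} .
\]
Parts (i) and (iii) of Theorem \ref{exact} finish the proof. \qed

\end{document}
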